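# How Much Space, How Much Time: Exact Causal Discovery from Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal mechanisms often differ between locations and switch over time. For this setting, Mameche et al. (2025) propose a Minimum Description Length (MDL) score. They state that it recovers the causal graph, changepoints, contexts and regimes in the limit of many long time series. We determine how the number $D$ of series and their length $T$ must grow for such recovery. The original score can fail when $D=T\to\infty$, because it does not encode the partitions. After adding a model cost, we bound the probability that its minimizer makes any error by a sum of Chernoff terms over local changes of the labels. A matching local minimax bound shows that these exponents cannot be improved, even by an estimator that knows the graph and all mechanisms. The results allow instantaneous effects, unknown bounded nonparametric mechanisms and non-Gaussian noise. They require neither faithfulness nor independent mechanism changes. We also give an algorithm that attains the same exponents, and reaches the recovery threshold in time $(DT)^{1+o(1)}$.

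## 1 Introduction

Many systems are observed at several places over a long period. River catchments, for example, fall into groups that respond to rain in the same way, and this response changes with the seasons. Groups of datasets with the same causal mechanisms are called *contexts*. Recurring periods with the same mechanisms are called *regimes*. Usually neither is known, and both must be learned together with the causal graph.

Mameche et al. (2025) unify these tasks in SpaceTime, which scores a model with Gaussian process (GP) code lengths. Their main theorem states that the true model minimizes this score in the limit of datasets and time. It assumes faithfulness and independent mechanism changes, among other conditions. It gives no error probability, and it does not say how the two limits relate.

This relation matters. Each new dataset helps to date the changepoints, but it must itself be assigned to a context. Each new season helps to assign the datasets, but it brings another changepoint to date. We determine where these effects balance.

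**Contributions.** We show that the SpaceTime score needs a correction (Proposition 1), and prove the following for the corrected score.

- It recovers the graph, the numbers of contexts and regimes, and almost all labels, with no condition on the relative growth of $D$ and $T$ (Theorem 1).
- It recovers the entire model with an error probability whose exponents are optimal (Theorems 2 and 3). This yields a sharp threshold for consistency (Corollary 1).
- The same guarantee is attainable in polynomial time (Theorem 4).

## 2 Related Work

Regime-dependent causal graphs are learned by Saggioro et al. (2020), Rahmani and Frossard (2025), and Zan et al. (2026). Günther et al. (2023) treat multiple datasets. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) prove identifiability of switching models from their distribution. For i.i.d. additive noise models, Peters et al. (2014) establish identifiability, and Nowzohour and Bühlmann (2016) prove consistency of a penalized likelihood. The work closest to ours is Mameche et al. (2025), whose setting and GP code we adopt.

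Panel econometrics studies common breaks (Bai 2010), latent groups (Bonhomme and Manresa 2015), and their combination (Okui and Wang 2021) in parametric models. Sharp exponents for dating a common mean break appear in arXiv:2612.49789.

Chernoff information is known to govern clustering in block models (Abbe and Sandon 2015; Zhou and Amini 2020), in mixtures (Dreveton et al. 2024), and for finite-state Markov sequences (Greenberg and Shomorony 2019; see also Lee et al. 2026). Kaddouri and Ndaoud (2026) show that the number of switches sets the exact recovery threshold in Gaussian hidden Markov models. We follow the pattern of this literature, proving approximate recovery first and then comparing with an oracle. In our setting, both partitions are latent, the series are dependent and may switch at every step, and the graph, mechanisms and numbers of classes are unknown.

## 3 Theoretical Framework

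We first describe the data and the candidate models, and then state our causal assumptions.

### 3.1 Problem Setting

We observe $X_t^d\in\mathbb R^m$ for datasets $d\in[D]$ and times $t\in[T]$, together with $\tau$ initial values per dataset. Here $\tau\ge1$ is the maximum lag. We call $(d,t)$ an *entry* and put $N=DT$. The lag window is $W_t^d=(X_{t-1}^d,\dots,X_{t-\tau}^d)$, and $Z_t^d=(W_t^d,X_t^d)$. Vector norms are maximum norms.

**Definition 1 (Model).** A model $M$ specifies for each variable $i$

- a parent set $\mathrm{pa}_i$ of coordinates of $z=(w,x)$, such that the instantaneous edges are acyclic;
- a partition into contexts, given by a surjection $k_i:[D]\to[K_i]$;
- a partition into regimes, given by a surjection $r_i:[T]\to[R_i]$.

We identify models that differ only in the names of labels. A *cell* of variable $i$ is the product of one of its contexts and one of its regimes. The size of the model is $|M|=\sum_i(K_iR_i+|\mathrm{pa}_i|)$.

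The joint labels are $k(d)=(k_i(d))_i\in\mathcal K=\prod_i[K_i]$ and $r(t)=(r_i(t))_i\in\mathcal R=\prod_i[R_i]$.

**Definition 2 (Persistence).** The changepoints are the times $t$ with $r(t)\ne r(t+1)$. They cut $[T]$ into segments. A model is *persistent* if every segment has length at least $d_{\min}$.

The integer $d_{\min}\in[T]$ is given. The choice $d_{\min}=1$ imposes no restriction.

### 3.2 Causal Model

Fix constants $B,\ell\ge1$.

**Definition 3 (Mechanism).** A mechanism for variable $i$ is a conditional density $\theta(z)=g(x_i-f(z))$. The function $f$ depends only on $\mathrm{pa}_i$, is bounded by $B$, and is $\ell B$-Lipschitz. The noise density has the form
$$g(e)\propto\exp\{-e^2/(2\sigma^2)-b(e)\},$$
where $\sigma\in[1/B,B]$ and $b$ is $B$-Lipschitz with $b(0)=0$. We compare mechanisms by
$$\rho(\theta,\theta')=\sup_z\frac{|\log\theta(z)-\log\theta'(z)|}{1+\|z\|^2}.$$

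For large enough $B$, this covers Gaussian noise and any sum of a Gaussian and an independent bounded variable. A *system* $\vartheta=(\theta_1,\dots,\theta_m)$ consists of mechanisms for one graph. Its transition density is $p_\vartheta(x\mid w)=\prod_i\theta_i(w,x)$.

**Assumption 1 (Structural Causal Model).** There is a true model $M^*$ with one mechanism per cell. Each value is generated as $X_{i,t}^d=f(Z_t^d)+\xi_{i,t}^d$ with $\xi_{i,t}^d\sim g$, using the mechanism of its cell. All noise variables are independent. The initial values $X^d_{1-\tau},\dots,X^d_0$ are generated in the same way by arbitrary systems from an arbitrary fixed window.

**Assumption 2 (Persistence and Balance).** The model $M^*$ is persistent. For some $\alpha>0$, every context of every variable contains at least $\alpha D$ datasets, and every regime at least $\alpha T$ times.

**Assumption 3 (Minimality).** For some $\Delta>0$ and every variable:

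- any two contexts have mechanisms at distance at least $\Delta$ in some regime;
- any two regimes have mechanisms at distance at least $\Delta$ in some context;
- for each parent, some mechanism is at distance at least $\Delta$ from every positive function that ignores that parent.

For fixed mechanisms, Assumption 3 says only that no context, regime or edge is redundant. Effects may cancel along paths, all variables may change together, and a change may affect only the shape of the noise.

## 4 Causal Discovery with Contexts and Regimes

We now define the score and state its guarantees. Proofs of the theorems and the corollary are in the Appendix.

### 4.1 MDL with a Model Cost

For each parent set, fix a kernel $\kappa$ with $\kappa(z,z)\le1$ and $\|\kappa(z,\cdot)-\kappa(z',\cdot)\|_\kappa\le\ell\|z-z'\|$. RBF kernels and Matérn kernels of order above one qualify. For the empty parent set take $\kappa=1$. Every $f$ with $\|f\|_\kappa\le B$ then satisfies Definition 3.

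Let $\mathcal N$ be a closed set of noise densities from Definition 3, such as all of them or only the centered Gaussians. A cell $E$ of variable $i$ costs
$$L_i(E)=\min_{\|f\|_\kappa\le B,\ g\in\mathcal N}\Big\{-\sum_{(d,t)\in E}\log g\big(X_{i,t}^d-f(Z_t^d)\big)+\|f\|_\kappa^2\Big\}+\Gamma_i(E).$$
Here $\Gamma_i(E)=\frac12\log\det(I+\sigma_0^{-2}\mathbf K_E)$, where $\mathbf K_E$ is the Gram matrix of the parent values and $\sigma_0>0$ is fixed. This is the SpaceTime code length, with a norm bound and a fitted noise density.

**Assumption 4 (Capacity).** The true mechanisms have $\|f\|_\kappa\le B$ and $g\in\mathcal N$.

SpaceTime minimizes the sum of the cell costs. That sum lets a partition store information about the noise for free.

**Proposition 1 (Inconsistency without a Model Cost).** Let the data be i.i.d. standard normal, with one variable, context and regime. Use the standard normal noise density and $\sigma_0=1$. If $T\to\infty$ and $D/\log T\to\infty$, then with probability tending to one $M^*$ does not minimize the sum of the cell costs.

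*Proof.* Without the norm bound, a parentless cell with $v$ entries and sum $s$ costs $\frac12\log(1+v)-s^2/(2v+4)$, plus terms whose total does not depend on the partition. Split the datasets by the sign of their sums. Each part has $v=(1+o_P(1))DT/2$ and $|s|=(1+o_P(1))D\sqrt{T/(2\pi)}$. All fitted means tend to zero, so the norm bound is inactive. The split gains $(1+o_P(1))D/\pi$ and loses at most $\log(1+DT)+O_P(1)$. ∎

Thus the consistency statement of Mameche et al. (2025) does not hold as a joint limit. We put
$$n=\min\{T,Dd_{\min}\},\qquad u=\log\log n,\qquad \lambda=N/u,\qquad \eta=u^{-1/4},$$
and let $\hat M$ be any minimizer, over all persistent models, of
$$L(M)=\sum_i\ \sum_{\text{cells }E\text{ of }i}L_i(E)+\lambda|M|.\tag{1}$$
For large $n$, the added term suffices to encode $M$. The score uses neither $\alpha$ nor $\Delta$, and needs no bound on the numbers of contexts and regimes.

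Below, $c$ and $C$ are positive constants that depend only on $m,\tau,B,\ell,\sigma_0,\alpha,\Delta$. "Large" means above a threshold that depends only on these and on $\varepsilon$. We write $\varrho=\exp(-N/u^3)$. This remainder is eventually below $e^{-A\min(D,T)}$ for every fixed $A$.

**Theorem 1 (Graph Recovery).** Let Assumptions 1–4 hold and let $n$ be large. With probability at least $1-\varrho$, the model $\hat M$ has the true graph and the true numbers $K_i$ and $R_i$. Up to renaming, its labels are wrong for at most $\eta D$ datasets and $\eta T$ times.

This covers every joint limit $D,T\to\infty$. It also covers a single series with $d_{\min}\to\infty$.

### 4.2 Exact Recovery

Whether the remaining label errors vanish depends on the following local changes.

**Definition 4 (Moves).** A *context move* replaces the joint label of one dataset by another element of $\mathcal K$. A *regime move* replaces $r^*$ by a different persistent sequence $r':[T]\to\mathcal R$, such that consecutive times of disagreement are at most $d_{\min}$ apart. A move keeps the graph, the mechanisms attached to the labels, and the law of the initial values.

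Let $p^*$ be the density of the data and $p_a$ its density after move $a$. Define
$$\mathrm{Ch}(a)=\max_{0\le s\le1}\Big\{-\log\int (p^*)^{1-s}p_a^{\,s}\Big\},\qquad \Phi_\gamma=\sum_{\text{moves }a}e^{-\gamma\,\mathrm{Ch}(a)}.$$
The Chernoff information $\mathrm{Ch}(a)$ describes a test between two fully known distributions. Our main result is that the score does as well as these tests.

**Theorem 2 (Exact Recovery).** Let Assumptions 1–4 hold, let $\varepsilon\in(0,1)$, and let $\min(D,T)$ be large. Then, for every $d_{\min}$,
$$P(\hat M\ne M^*)\le\Phi_{1-\varepsilon}+\varrho.$$

**Theorem 3 (Optimality).** Let Assumptions 1–3 hold, let $\varepsilon\in(0,\alpha)$, and let $\min(D,T)$ be large. There is a set of moves, together affecting at most $\varepsilon D$ datasets or at most $\varepsilon T$ times, with the following property. The models obtained by making any subset of these moves form a family $\mathcal F$ of persistent models, and every estimator $\tilde M$ satisfies
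$$\max_{M\in\mathcal F}P_M(\tilde M\ne M)\ge1-\exp(-\Phi_{1+\varepsilon})-\varrho.$$
This holds even if $\tilde M$ knows the graph and the mechanisms. It remains true if both $\Phi$ and the choice of moves are restricted to any given collection of moves.

The score is therefore consistent when $\Phi_{1-\varepsilon}\to0$. When $\Phi_{1+\varepsilon}\to\infty$, every estimator fails on some nearby model with probability tending to one.

The bound $B$ need not be known. The size threshold in Theorem 2 is uniform, so we can let $B$ grow slowly enough that $\min(D,T)$ exceeds the threshold for $\alpha=\Delta=\varepsilon=1/B$. The theorem then applies eventually to any fixed mechanisms and any fixed $\alpha$.

### 4.3 Thresholds in Space and Time

For long segments the exponents take an explicit form. Let $\pi_\vartheta$ be the stationary law of the window under $\vartheta$, and put $Q_s(w,x)=p_\vartheta(x\mid w)^{1-s}p_{\vartheta'}(x\mid w)^s$. Define
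$$\bar\psi_s(\vartheta,\vartheta')=-\lim_{l\to\infty}\frac1l\log\int\prod_{t=1}^lQ_s(w_t,x_t)\,dx_{1:l},\qquad
\chi_s(\vartheta,\vartheta')=-\log\iint Q_s(w,x)\,dx\,\pi_\vartheta(dw).$$
The stationary law and the limit exist by Lemma 4.

Write $\vartheta_{k,r}$ for the true system with labels $k,r$. Let $D_k$ count the datasets with label $k$, let $T_r$ count the times with label $r$, and let $S_{rr'}$ count the changepoints from $r$ to $r'$. Put
$$I_{\rm C}(k,k')=\sup_{s\in[0,1]}\sum_r\frac{T_r}{T}\bar\psi_s(\vartheta_{k,r},\vartheta_{k',r}),\qquad
I_{\rm R}(r,r')=\sup_{s\in[0,1]}\sum_k\frac{D_k}{D}\chi_s(\vartheta_{k,r},\vartheta_{k,r'}),$$
$$\mu=\min\Big\{\min_{k\ne k',\,D_k>0}\Big(I_{\rm C}(k,k')-\frac{\log D_k}{T}\Big),\ \min_{S_{rr'}>0}\Big(I_{\rm R}(r,r')-\frac{\log S_{rr'}}{D}\Big)\Big\}.$$
An empty minimum is $+\infty$. We call recovery *impossible* if the maximal error in Theorem 3 tends to one for every estimator.

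**Corollary 1 (Thresholds).** Let Assumptions 1–4 hold with fixed constants, and let $D,T\to\infty$.

1. If $T\ge C\log D$ and $D\ge C\log(T/d_{\min})$, then $P(\hat M=M^*)\to1$. Recovery is impossible if $|\mathcal K|>1$ and $T\le c\log D$. It is also impossible if $|\mathcal R|>1$, $d_{\min}=1$ and $D\le c\log T$.
2. Suppose $d_{\min}\to\infty$, $Dd_{\min}/\log T\to\infty$, and all true segments are longer than $d_{\min}$. If $\liminf\mu>0$, then $P(\hat M=M^*)\to1$. If $\limsup\mu<0$, recovery is impossible, even when the only moves are context moves and one-step delays of changepoints.

In the second case, the sharp requirement on $D$ involves the logarithm of the number of changepoints. Its constant uses the stationary law *before* each change. For one variable with $N(0,\sigma^2)$ noise, for example,
$$I_{\rm R}(r,r')=-\sum_k\frac{D_k}{D}\log\mathbb E_{W\sim\pi_{\vartheta_{k,r}}}\exp\Big\{-\frac{(f_{k,r}(W)-f_{k,r'}(W))^2}{8\sigma^2}\Big\}.$$

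## 5 Algorithm

Minimizing (1) directly means searching over exponentially many partitions. The following three steps avoid this search. The first uses the exhaustive sampling idea of Arora, Karger and Karpinski (1999).

**Sampled Search.** Draw $J$ independent samples of $q=\lceil u^6\rceil$ datasets, uniformly with replacement. Enumerate all graphs and numbers $K_i,R_i$ of total size at most $u$. For each, enumerate all choices of cell mechanisms from the nets of Lemma 1 at scale $u^{-2}$, and all context labels for each sample.

For each such choice, find the persistent regime sequence of highest likelihood on the sample. Then give every dataset its most likely context label, and delete unused labels. Among all resulting fits, keep one that minimizes the negative log-likelihood plus $\lambda|M|$. Call its mechanisms $\hat\theta$ and its regime sequence $\hat r$.

**Context Partitioning.** Assign each dataset to the label $k$ that maximizes its likelihood under $\hat\theta$, allowing up to $\eta T$ entries of $\hat r$ to be changed freely for that dataset and label. The best changes are found by sorting the gains at individual times.

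**Changepoint Detection.** Given these contexts and $\hat\theta$, compute the persistent regime sequence of highest likelihood on all datasets.

Both searches over regime sequences are standard dynamic programs. At each time one either extends the last segment or appends a segment of length $d_{\min}$, whose value is obtained from prefix sums.

**Theorem 4 (Efficient Recovery).** Let Assumptions 1–3 hold, let $\varepsilon\in(0,1)$, and let $\min(D,T)$ be large. The algorithm returns $M^*$ with probability at least $1-\Phi_{1-\varepsilon}-\varrho-2^{-J}$. For fixed $m,\tau,B,\ell$, it uses $JN^{1+o(1)}$ real operations, counting elementary functions and the normal distribution function as operations.

Taking $J=\lceil\log N\rceil$ reaches the thresholds of Corollary 1 in almost linear time. Taking $J=N$ preserves the error exponents in polynomial time.

## 6 Conclusion

We determined when a causal graph, its changepoints, and its contexts and regimes can be recovered exactly. With a model cost, the GP score attains the error exponents of an oracle that knows the graph and the mechanisms.

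The results assume a fixed number of variables, balanced classes, bounded regression functions, and noise with Gaussian-type tails. In particular, they exclude linear mechanisms. The size thresholds come from compactness and are not explicit. The algorithm shows that the statistical limit is reachable in polynomial time, but it is not intended for practical use.

## Appendix

All $o(\cdot)$ terms are uniform over true models satisfying the assumptions. By Assumption 2, $|M^*|$ and the sizes of the true label sets $\mathcal K,\mathcal R$ are at most $C$. Likelihoods used for fitting omit the initial values, whose density cancels in every ratio.

### A. Mechanisms

Definition 3 gives, for every system and every window,
$$\varphi_-(x):=C^{-1}e^{-C\|x\|^2}\le p_\vartheta(x\mid w)\le Ce^{-\|x\|^2/C}=:\varphi_+(x).\tag{2}$$

**Lemma 1 (Nets).** The mechanisms with a given parent set are compact under $\rho$. For small $h$, they have an explicit $Ch$-net of size at most $\exp(h^{-C})$, whose members can be evaluated in $h^{-C}$ operations.

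*Proof.* Give the triples $(f,\sigma,b)$ the metric
$$\sup_z\frac{|f-f'|(z)}{1+\|z\|}+|\sigma-\sigma'|+\sup_e\frac{|b-b'|(e)}{1+e^2}.$$
They form a compact set by Arzelà–Ascoli. If two triples are at distance $h$, their unnormalized log-densities differ by at most $Ch(1+\|z\|^2)$. Their normalizing constants are bounded below and differ by at most $Ch$, by Gaussian domination. Hence $\rho\le Ch$, and it suffices to cover the triples.

Take a grid of spacing $h$ on $[-1/h,1/h]^{\mathrm{pa}_i}$. Round the value of $f$ at each grid point $v$ to a multiple $y_v$ of $h$. The function $\min_v(y_v+\ell B\|z_{\mathrm{pa}_i}-v\|)$, clipped to $[-B,B]$, is admissible and within $Ch$ of $f$ on the box. Approximate $b$ on $[-1/h,1/h]$ by a function with slope $\pm B$ on each grid interval, and extend it by constants. Round $\sigma$ to a grid. Outside the boxes, the weights in the metric make the errors at most $Ch$. Counting the choices gives the claim. ∎

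For systems, let $\rho$ be the maximum over variables. Put $\nu(dw)=\varphi_-^{\otimes\tau}(w)\,dw$ and
$$\delta(\vartheta,\vartheta')=\int\Big(1-\int\sqrt{p_\vartheta(x\mid w)\,p_{\vartheta'}(x\mid w)}\,dx\Big)\nu(dw).$$

**Lemma 2 (Identifiability).** For each $h>0$, the infimum of $\delta(\vartheta,\vartheta')$ over systems with $\rho(\vartheta,\vartheta')\ge h$ is positive. The two systems may have different graphs.

*Proof.* The systems form a compact set, and $\delta$ is continuous by (2) and dominated convergence. It therefore suffices to show that $\delta=0$ implies $\vartheta=\vartheta'$. If $\delta=0$, continuity gives $p_\vartheta=p_{\vartheta'}$ everywhere.

Fix all coordinates of $z$ except $x_i=y$. Since the regression functions are bounded, the log-factors of the other variables are bounded in $y$. Since $b_i$ is Lipschitz,
$$-\log p_\vartheta=\frac{y^2}{2\sigma_i^2}-\frac{y\,f_i(z)}{\sigma_i^2}+b_i(y)+O(1),$$
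and likewise for $\vartheta'$. The quadratic terms give $\sigma_i=\sigma_i'$. The linear terms then give
$$f_i(z)-f_i'(z)=\sigma_i^2\lim_{y\to\infty}\frac{b_i(y)-b_i'(y)}{y},$$
which is a constant $c_i$. Under the common law, the residuals $x_i-f_i$ and $x_i-f_i'$ have densities $g_i$ and $g_i'$. Thus $g_i'(e+c_i)=g_i(e)$, and $\theta_i=\theta_i'$. ∎

Put $Y_{d,t}=1+\|Z_t^d\|^2$. Moving all mechanisms by at most $h$ changes the log-likelihood of a set $E$ of entries by at most $mh\sum_EY$.

**Lemma 3 (Tails).** For a fixed set $E$ of entries, any $A>0$, and large $n$,
$$P\Big(\sum_EY>C(1+A)|E|\Big)\le e^{-A|E|},\qquad P\Big(\sum_{d,t}Y\mathbf 1\{Y>u\}>N/u^2\Big)\le e^{-cN/u^2}.$$

*Proof.* We have $Y_{d,t}\le\bar Y_{d,t}=C(1+\sum_{t'=t-\tau}^t\|\xi_{t'}^d\|^2)$. For small $c$, the noise tails give $\mathbb Ee^{c\bar Y}\le C$ and $\mathbb Ee^{c\bar Y\mathbf 1\{\bar Y>u\}}\le1+Ce^{-cu}$. The $\bar Y$ are independent within each residue class of $t$ modulo $\tau+1$. Apply Hölder's inequality across the classes, and then Markov's inequality. ∎

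### B. Path Laws and Moves

Consider two laws $p,p'$ of one series. They start from the same arbitrary window and follow sequences of systems $(\vartheta_t)$ and $(\vartheta_t')$. Put $\psi_s=-\log\int p^{1-s}p'^s$ for $s\in[0,1]$. Part (c) below is a stability estimate of Feynman–Kac type (cf. Del Moral 2004).

**Lemma 4 (Path Laws).**

(a) For any sequence of systems, the laws of the window after $l$ steps from two starting windows are within $Ce^{-cl}$ in total variation.

(b) If the sequences differ at $j$ times, then $0\le\psi_s\le Cj$. If their first $\tau$ systems agree, then $\psi_{1/2}\ge(\tau+1)^{-1}\sum_t\delta(\vartheta_t,\vartheta_t')$.

(c) Changing the starting window changes $\psi_s$ by at most $C$. Consequently, $\psi_s$ is additive over consecutive time intervals up to $C$ per cut. Altering the systems at $l$ times changes it by at most $Cl$.

(d) For products of such laws over independent series, with different systems at no more than $V$ entries,
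$$\int\min(p,p')\ge\tfrac12\exp\big(-\max_s\psi_s-C\sqrt V\big).$$

*Proof.* (a) By (2), every $\tau$-step kernel of the window dominates $\nu$. This is Doeblin's condition.

(b) The kernel $Q_t=p_{\vartheta_t}^{1-s}p_{\vartheta_t'}^s$ lies between $\varphi_-$ and $\varphi_+$. Its mass is at most one, with equality if the systems agree. This proves the first claim.

For $s=1/2$, the steps $t-\tau,\dots,t-1$ produce a measure on windows that dominates $\nu$ and has mass at most one. Hence the steps $t-\tau,\dots,t$ have total mass at most $1-\delta(\vartheta_t,\vartheta_t')$, from any start. These blocks are disjoint within a residue class modulo $\tau+1$. Multiply the bounds over the class with the largest sum of $\delta$.

(c) Let $H(w)$ be the total mass of the kernels when started at $w$. Let $H'$ be the same function with the first $\tau$ steps removed. Put $c_0=\nu(\mathbb R^{m\tau})$, and choose a box outside which $\varphi_+^{\otimes\tau}$ has mass at most $c_0/2$. On this box, $\varphi_+^{\otimes\tau}\le C_0\varphi_-^{\otimes\tau}$. For any $w,\tilde w$,
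$$H(w)\le C_0H(\tilde w)+\tfrac{c_0}{2}\sup H',\qquad H(\tilde w)\ge c_0\inf H'.$$
So $\sup H/\inf H\le C_0+\frac12\sup H'/\inf H'$. With fewer than $\tau$ steps, $c_0\le H\le1$. Induction bounds the ratio by $\max(2C_0,1/c_0)$.

Additivity follows by integrating out the steps after a cut. For the last claim, cut before and after each altered time and use (b).

(d) We may assume $p\ne p'$. Since $\psi_0=\psi_1=0$, the maximum is attained at an interior $s$. Under the tilted law $e^{\psi_s}p^{1-s}p'^s$, the variable $\Lambda=\log(p/p')$ therefore has mean zero.

Under this law the series are independent Markov chains. Their transition densities are $Q_t(w,x)H_{t+1}(w')/H_t(w)$, where $w'$ is the next window and $H_t$ is the total mass from time $t$ on. By (c), these densities lie between $c\varphi_-$ and $C\varphi_+$. So the tilted chains also satisfy (a).

Each of the at most $V$ nonzero terms of $\Lambda$ is bounded in absolute value by $C(1+\|X_t^d\|^2)$. Its conditional mean and second moment given the past are thus bounded. By (a), terms of one series that are $l$ steps apart have covariance at most $Ce^{-cl}$ in absolute value. Hence $\operatorname{Var}\Lambda\le CV$. Now use $\min(p,p')\ge p^{1-s}p'^se^{-|\Lambda|}$ and Chebyshev's inequality. ∎

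Let $V(a)$ be the number of entries relabeled by move $a$. It equals $T$ for a context move, and $Dj$ for a regime move that changes $j$ times.

**Lemma 5 (Moves).**

(a) Every move satisfies $cV(a)\le\mathrm{Ch}(a)\le CV(a)$.

(b) Every persistent $r\ne r^*$ is obtained by making regime moves on disjoint sets of times. Conversely, regime moves whose sets of changed times are more than $d_{\min}$ apart can be combined into a persistent sequence.

(c) At most $C^j$ regime moves change $j$ times and have their first changed time in a given interval of length $d_{\min}$.

*Proof.* (a) By Assumptions 2 and 3, a context move changes the system by at least $\Delta$ at $\alpha T$ or more times. At each changed time, a regime move does so in at least $\alpha D$ datasets. Apply Lemmas 2 and 4(b).

(b) A sequence is persistent exactly when its first $d_{\min}$ labels are equal, its last $d_{\min}$ labels are equal, and any $d_{\min}+1$ consecutive times contain at most one switch. Split the times where $r\ne r^*$ into groups, cutting wherever consecutive ones are more than $d_{\min}$ apart. Any $d_{\min}+1$ consecutive times meet at most one group. So the sequence that makes only one group of changes agrees on each such interval with $r$ or with $r^*$, and is persistent. The converse follows in the same way.

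(c) Split the changed times into maximal intervals with a constant new label, called *pieces*. A piece shorter than $d_{\min}$ is not a whole segment of the new sequence. It therefore borders an unchanged time that has the same new label. Hence it borders a true changepoint, and carries the true label from the other side of that changepoint.

Suppose a piece of length $l$ must start in a given interval of length $d_{\min}$. It has at most two possible positions if $l<d_{\min}$, and at most $d_{\min}\le l$ otherwise. Including its label, there are at most $Cl$ choices. Each later piece starts within $d_{\min}$ of the end of the previous one. Multiply these bounds, and sum over the $2^{j-1}$ sequences of piece lengths. ∎

### C. Proof of Theorem 1

A *fit* is a persistent model $M$ with a choice $\theta$ of cell mechanisms from Definition 3. Call it *good* if
$$-\log p_{M,\theta}+\lambda|M|\le-\log p^*+\lambda|M^*|+\lambda/4.$$
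The first step below adapts the argument of Barron and Cover (1991).

**Lemma 6 (Good Fits).** Let Assumptions 1–3 hold and let $n$ be large. With probability at least $1-e^{-c\lambda}$, we have $\sum_{d,t}Y\le CN$ and every good fit satisfies the conclusions of Theorem 1. Moreover, after renaming, its mechanisms are within $o(1)$ of the true ones.

*Proof. Step 1: the size of a good fit.* By Lemma 3, we may assume $\sum Y\le CN$. Round each mechanism of a fit to the net at scale $u^{-2}$, obtaining $\theta^\circ$. This changes the log-likelihood by at most $CN/u^2=o(\lambda)$.

We count rounded fits of size $j$. There are at most $Cj^{2m}$ choices of graph and numbers of classes, and $j^{mD}$ context assignments. There are at most $(ed_{\min})^{T/d_{\min}}$ changepoint sets, $j^{mT/d_{\min}}$ labelings of segments, and $\exp(ju^C)$ choices of mechanisms. The logarithm of the total is at most $Cj(N/\sqrt n+u^C)=j\,o(\lambda)$.

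For a rounded fit, put $\mathcal D=(\tau+1)^{-1}\sum_{d,t}\delta(\vartheta^*_{d,t},\vartheta^\circ_{d,t})$. Lemma 4(b) and Markov's inequality give
$$P\big(\log(p_{M,\theta^\circ}/p^*)\ge2x-2\mathcal D\big)\le e^{-x}.$$
Let $j^*=|M^*|$ and take $x=\lambda j/(8(j^*+1))$. Take a union bound over all $j$ and all rounded fits. Outside an event of probability $e^{-c\lambda}$, every good fit satisfies
$$\lambda(j-j^*)+2\mathcal D\le\frac\lambda2+\frac{\lambda j}{4(j^*+1)}.$$
This fails for $j\ge j^*+1$. Hence $j\le j^*$ and $\mathcal D\le C\lambda$.

*Step 2: matching the classes.* Fix a variable. Call a true and a fitted context *matched* if they share at least $u^{-1/3}D$ datasets. Define matched regimes likewise, with $u^{-1/3}T$ times. By balance and $j\le j^*$, every true class has a match.

A matched pair of contexts and a matched pair of regimes share at least $u^{-2/3}N$ entries. One of these entries has $\delta\le Cu^{-1/3}$. By Lemma 2, the corresponding true and fitted mechanisms are within $o(1)$.

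Suppose two true contexts matched the same fitted context. Their mechanisms would be within $o(1)$ in every true regime, contrary to Assumption 3. The same holds for regimes. So the fit has at least as many contexts and regimes as the truth. By the last part of Assumption 3, it also contains every true parent.

Since $j\le j^*$, the graph and all numbers of classes must equal the true ones. The matchings are then bijections. Unmatched pairs, over all variables, account for a fraction at most $Cu^{-1/3}\le\eta$ of the datasets and of the times. ∎

It remains to show that the minimizer of (1) is a good fit. Adding a point $z$ to a set $E$ increases $\Gamma_i(E)$ by $\frac12\log(1+v_E(z)/\sigma_0^2)$. Here $v_E(z)\le1$ is the GP posterior variance, which decreases as $E$ grows. This follows from the Schur complement formula, as in Srinivas et al. (2010).

Suppose $E$ contains $l$ points within distance $h$ of $z$. Predicting the GP at $z$ by the average of their noisy observations gives
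$$v_E(z)\le\ell^2h^2+\sigma_0^2/l.\tag{3}$$
Divide $[-u,u]^{\mathrm{pa}_i}$ into at most $u^C$ cubes of side at most $1/u$. At most $CN/u^2$ points lie outside this box, since $\sum Y\le CN$. After the first $\lceil u^2\rceil$ points in a cube, each further point in it adds at most $C/u^2$. Thus every $\Gamma_i(E)$ is at most $CN/u^2+u^C=o(\lambda)$.

By Assumption 4, $L(M^*)\le-\log p^*+\lambda|M^*|+o(\lambda)$. The norm and determinant terms of $\hat M$ are nonnegative. So $\hat M$ with its fitted mechanisms is good, and Lemma 6 applies. ∎

### D. Proof of Theorem 2

Errors in the two partitions interact. We therefore reject each move with a margin that survives a small fraction of errors in the other partition. In the next lemma, $p_{k,r}(X^d)$ is the likelihood of dataset $d$ under label $k$, sequence $r$, and the true mechanisms.

**Lemma 7 (Margins).** Let Assumptions 1–3 hold and let $\min(D,T)$ be large. There is $\zeta=c\varepsilon$ such that the following holds with probability at least $1-\Phi_{1-\varepsilon}$. For every move $a$, the sum of $Y$ over its entries is at most $CV(a)$. Moreover:

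(i) If $a$ gives dataset $d$ the label $k'$, then for every sequence $\tilde r$ that differs from $r^*$ at no more than $2\eta T$ times,
$$\log p^*(X^d)-\log p_{k',\tilde r}(X^d)>\zeta V(a).$$

(ii) If $a$ replaces $r^*$ by $r'$, then for every $U\subseteq[D]$ with $|U|\ge(1-\eta)D$,
$$\sum_{d\in U}\big(\log p^*(X^d)-\log p_{k^*(d),r'}(X^d)\big)>\zeta V(a).$$

*Proof.* Fix $a$, write $V=V(a)$, and let $s$ attain $\mathrm{Ch}(a)$. For $y\ge0$, Markov's inequality gives $P(\log(p/p')\le y)\le e^{y-\psi_s}$ under $p$.

In (i), replacing $r^*$ by $\tilde r$ in the alternative changes $\psi_s$ by at most $C\eta V$, by Lemma 4(c). There are $e^{o(T)}$ choices of $\tilde r$. In (ii), dropping the datasets outside $U$ changes $\psi_s$ by at most $C\eta V$, by Lemma 4(b). There are $e^{o(D)}$ choices of $U$.

Together with Lemma 3, the failure probability for $a$ is at most
$$\exp\{-\mathrm{Ch}(a)+\zeta V+o(V)\}+e^{-AV}.$$
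By Lemma 5(a), this is at most $e^{-(1-\varepsilon)\mathrm{Ch}(a)}$ if $\zeta/\varepsilon$ is a small constant and $A$ a large one. Sum over the moves. ∎

Work on the events of Lemmas 6 and 7, and suppose $\hat M\ne M^*$. Rename its labels as in Lemma 6. Let $U$ be the set of correctly labeled datasets and $\mathcal T$ the set of wrongly labeled times. Let $E$ be the set of entries with a wrong label, and put $V=T|U^c|+D|\mathcal T|>0$.

*Likelihood terms.* Apply (i) with $\tilde r=\hat r$ to each dataset outside $U$. Apply (ii) to each move in the decomposition of $\hat r$ from Lemma 5(b). Summing gives
$$\log p_{M^*,\theta^*}-\log p_{\hat M,\theta^*}>\zeta V,\qquad \sum_EY\le CV.$$
Only entries of $E$ contribute to this difference. The fitted mechanisms $\hat\theta$ are within $o(1)$ of $\theta^*$, so
$$\log p_{M^*,\hat\theta}-\log p_{\hat M,\hat\theta}>\zeta V/2.\tag{4}$$

*Determinant terms.* Fix a small $h>0$, and divide $[-1/h,1/h]^{\mathrm{pa}_i}$ into equal cubes of side between $h/2$ and $h$. Given the past before time $t-\tau$, the parent values at time $t$ fall into a given cube with probability at least some $c_h>0$, by (2).

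Each true cell has at least $\alpha^2N/(\tau+1)$ entries in one residue class of times modulo $\tau+1$. The number of these that fall into the cube dominates a binomial variable. After reducing $c_h$, every true cell therefore has at least $c_hN$ points in every cube, except with probability $e^{-c_hN}$.

Let $F$ be a true cell and $\hat F$ the corresponding fitted cell. Since $|E|\le2\eta N$, the set $F\cap\hat F$ retains at least $h^{-2}$ points per cube. By (3), $v_{F\cap\hat F}\le Ch^2$ inside the box. Outside the box, $v_{F\cap\hat F}\le1\le h^2Y$. Hence
$$\Gamma_i(\hat F)\ge\Gamma_i(F\cap\hat F)\ge\Gamma_i(F)-Ch^2\sum_EY.$$
Choose $h$, depending only on $\zeta$ and the constants, so that the total loss over all cells is at most $\zeta V/4$.

*Comparison.* Bound $L(M^*)$ from above by using the functions and noise densities fitted for $\hat M$. The norm terms and model costs cancel. With (4), we obtain $L(\hat M)-L(M^*)>\zeta V/4$, a contradiction. The exceptional probabilities sum to at most $\Phi_{1-\varepsilon}+e^{-c\lambda}+e^{-c_hN}\le\Phi_{1-\varepsilon}+\varrho$. ∎

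### E. Proof of Theorem 3

We build a hypercube of models, as in Assouad's method, and bound the Bayes probability of exact recovery.

*Choosing the moves.* Give each move in the collection the weight $e^{-(1+\varepsilon)\mathrm{Ch}(a)}$. Discard regime moves that change more than $\varepsilon T/2$ times. By Lemma 5, their total weight is at most $T\sum_{j>\varepsilon T/2}C^je^{-cDj}\le\varrho$. Let $\Phi'$ be the remaining weight, which we may assume is positive.

If context moves carry at least half of $\Phi'$, take the heaviest move of each dataset and keep the $\lfloor\varepsilon D\rfloor$ heaviest of these. They have total weight at least $c\varepsilon\Phi'$.

Otherwise, for some $j$, the regime moves that change $j$ times have weight at least $2^{-j-1}\Phi'$. Divide time into bins of length $d_{\min}$, and assign each of these moves to the bin of its first changed time. Let $G\ge4/\varepsilon$ be a large integer depending only on $\varepsilon$ and the constants. Take the heaviest residue class of bins modulo $Gj$, and the heaviest move in each of its bins. By Lemma 5(c), the retained weight is at least $\Phi'/(GC^j)$.

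Each retained move spans at most $jd_{\min}$ times. Consecutive moves are thus separated by at least $(G-2)jd_{\min}$ unchanged times. Together they change at most $j+T/G\le\varepsilon T$ times.

In either case, let $\mathcal F$ consist of all combinations of the retained moves. These models are persistent by Lemma 5(b). They are distinct as partitions, because $\varepsilon<\alpha$ leaves an untouched member in every class. Since $\mathrm{Ch}(a)\ge cV(a)$ and $\min(D,T)$ is large,
$$\sum_{a\text{ retained}}e^{-(1+\varepsilon/2)\mathrm{Ch}(a)}\ge\Phi'.\tag{5}$$

*Bounding the success probability.* Associate a block of data with each retained move. For a context move, the block is its dataset. For a regime move, it consists of all datasets from the end of the preceding block through the move's last changed time. The first block includes the initial values.

The density of a model in $\mathcal F$ is a product of conditional block densities and a common factor. Block $a$ contributes one of two densities, $p_{a,0}$ or $p_{a,1}$, according to whether the move is made.

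Whatever the earlier data, these two densities have Chernoff information at most $(1+\varepsilon/4)\mathrm{Ch}(a)$. For context moves and for the first regime move, the information equals $\mathrm{Ch}(a)$. For a later regime move, Lemma 4(a) shows that the law of each window at the first changed time is within $Ce^{-cG}$ of its law under $M^*$. By the ratio bound in Lemma 4(c), this changes $\psi_s$ by at most $Ce^{-cG}$ per dataset. The claim follows for large $G$, since $\mathrm{Ch}(a)\ge cD$.

Lemma 4(d) now gives, for large $\min(D,T)$,
$$\int\tfrac12\max(p_{a,0},p_{a,1})=1-\tfrac12\int\min(p_{a,0},p_{a,1})\le1-e^{-(1+\varepsilon/2)\mathrm{Ch}(a)}.$$
Under the uniform prior on $\mathcal F$, any estimator succeeds with probability at most $|\mathcal F|^{-1}\int\max_{M\in\mathcal F}p_M$. The maximum factorizes over the blocks. Integrating from the last block to the first and using (5) bounds this probability by $e^{-\Phi'}\le e^{-\Phi_{1+\varepsilon}}+\varrho$. ∎

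### F. Proof of Corollary 1

*Part 1.* Lemma 5 gives $\Phi_{1/2}\le CDe^{-cT}+C(T/d_{\min})e^{-cD}$. If $|\mathcal K|>1$, it gives $\Phi_{1+\varepsilon}\ge De^{-CT}$. If $|\mathcal R|>1$ and $d_{\min}=1$, it gives $\Phi_{1+\varepsilon}\ge Te^{-CD}$. Apply Theorems 2 and 3.

*Part 2.* Let $S\le T/d_{\min}$ be the number of changepoints. For a constant pair of systems, Lemma 4(c) makes $\psi_s$ additive in the number $l$ of steps, up to a constant. Hence $\bar\psi_s$ exists and $|\psi_s-l\bar\psi_s|\le C$. Cutting at the changepoints, a context move from $k$ to $k'$ has
$$\mathrm{Ch}=T\,I_{\rm C}(k,k')+O(S+1)=T\,I_{\rm C}(k,k')+o(T).$$
Delaying a changepoint from $r$ to $r'$ by one step is a move, because the segments are longer than $d_{\min}$. By Lemma 4(a), it has $\mathrm{Ch}=D\,I_{\rm R}(r,r')+o(D)$.

Both rates are at most $C$. So if $\limsup\mu<0$, these two kinds of moves alone make $\Phi_{1+\varepsilon}\to\infty$ for small $\varepsilon$, and Theorem 3 applies.

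Now let $\liminf\mu>0$, so that $S\le e^{CD}$. For small $\varepsilon$, context moves contribute $o(1)$ to $\Phi_{1-\varepsilon}$. We split regime moves by the number $j$ of changed times, using a large constant $j_0$.

- Moves with $j\ge d_{\min}$ contribute at most $T\sum_{j\ge d_{\min}}C^je^{-cDj}=o(1)$.
- For $j_0<j<d_{\min}$, the first piece borders a changepoint, by the proof of Lemma 5(c). These moves contribute at most $S\sum_{j>j_0}C^je^{-cDj}=o(1)$.
- For $j\le j_0$, the first piece borders a changepoint from some $r$ to some $r'$ and carries the label of the other side. At its first time, the true and new labels are $r$ and $r'$ in some order. The preceding $d_{\min}-j_0$ times have label $r$. Dropping all later steps can only decrease $\psi_s$, so $\mathrm{Ch}\ge D\,I_{\rm R}(r,r')-o(D)$. There are boundedly many such moves per changepoint, so they contribute $o(1)$.

Theorem 2 completes the proof. ∎

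### G. Proof of Theorem 4

The search enumerates $J\exp(u^C)=JN^{o(1)}$ choices. Each costs at most $Nu^C$ operations, and the last two steps cost $N^{1+o(1)}$.

For correctness, condition on data satisfying Lemmas 6 and 7 and $\sum Y\mathbf 1\{Y>u\}\le N/u^2$. By Lemma 3, this excludes probability at most $\Phi_{1-\varepsilon}+\varrho$.

*Sampled search.* For each sample, the enumeration includes the true graph, the rounded true mechanisms $\theta^\circ$, and the true labels of the sampled datasets. Let $F(r)$ be the log-likelihood of all data under $\theta^\circ$, the true contexts, and a sequence $r$. Let $\hat F(r)$ be $D/q$ times the corresponding log-likelihood of the sample.

Each entry contributes at most $CY$ in absolute value, by (2). Bound $\sup_r|\hat F(r)-F(r)|$ by the sum of the sampling errors over all times and labels. Use the variance of a sample mean for entries with $Y\le u$, and the triangle inequality for the rest. This gives
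$$\mathbb E_{\rm sample}\sup_r|\hat F(r)-F(r)|\le\frac{CNu}{\sqrt q}+C\sum_{d,t}Y\mathbf 1\{Y>u\}\le\frac{CN}{u^2}.$$
By Markov's inequality, with probability at least $1-2^{-J}$ some sample has supremum at most $2CN/u^2=o(\lambda)$. Its best persistent sequence $r$ satisfies
$$F(r)\ge F(r^*)-o(\lambda)\ge\log p^*-o(\lambda).$$
Choosing the most likely contexts cannot lower the likelihood, and deleting labels cannot increase the size. The fit that is kept is therefore good, and Lemma 6 applies to it.

*Context partitioning.* There is nothing to prove if $|\mathcal K|=1$. Otherwise, the true label of dataset $d$ may use the sequence $r^*$, which differs from $\hat r$ at no more than $\eta T$ times. Its value is thus at least $\log p^*(X^d)-o(T)$. Any other label uses a sequence that differs from $r^*$ at no more than $2\eta T$ times. By Lemma 7(i), its value is at most $\log p^*(X^d)-\zeta T+o(T)$. All contexts are therefore correct.

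*Changepoint detection.* Decompose any persistent $r\ne r^*$ into moves by Lemma 5(b), and apply Lemma 7(ii) with $U=[D]$. As in (4), $r$ has strictly smaller likelihood under $\hat\theta$ than $r^*$. The algorithm returns $M^*$. ∎
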